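# No Discards: Sharp Trainability Bounds for Stacked LCUs without Postselection

Claude

*Autonomous unpublished manuscript*

## Abstract

A stacked linear combination of unitaries (S-LCU) composes $l$ layers, each a weighted sum of $k$ unitaries. For fermionic Gaussian unitaries on $n$ qubits, Khatri, Zohren and Matos proved a loss variance of $\Omega(1/(nk^{3l}))$, using a circuit whose postselection probability is exponentially small in $l$. We show that two thirds of this exponent comes from postselection, and that postselection can be eliminated at polynomial cost. For the same states, observables and parameter distribution, we determine the variance of the normalised loss up to a factor $1+O(n^{-1/2})$, uniformly in $k$ and $l$. It is $\Omega(1/(nk^{l}))$, and the exponent $l$ is optimal. A unitary circuit of $\widetilde O(k^{3/2}l^6n^2)$ gates, which rejects no runs, attains this variance for large $n$ whenever $k^l\le 2^{n^{1/3}/2}$. We also prove that the target state has Gaussian rank exactly $k^l$ with high probability, although its quadratic loss at initialisation has an efficient classical approximation.

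## I. Introduction

A variational circuit is difficult to train from a random starting point if its loss is exponentially concentrated [1]. The known ways of preventing concentration often make the circuit classically simulable [2]. Linear combinations of unitaries (LCUs) [3] offer a controlled departure from a simulable family, since a sum of a few trainable circuits remains trainable [4].

Khatri, Zohren and Matos [5] composed $l$ such sums of $k$ terms each. In their *Free Fermion S-LCU* (FF-S-LCU), the terms are Haar-random fermionic Gaussian unitaries and the coefficients are uniform on the simplex. Their main theorem bounds the unnormalised expectation value $m$ of a quadratic observable:

$$\operatorname{Var}[m]\ \ge\ \frac1{2n-1}\left(\frac{24}{(k+1)(k+2)(k+3)}\right)^{l}\in\Omega\!\left(\frac1{nk^{3l}}\right).\tag{1}$$

Their circuit has $O(lkn^2)$ gates, but succeeds with mean probability $(2/(k+1))^l$. Amplifying that event directly takes exponentially many repetitions in $l$. They leave the control of this overhead open.

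Since then, Koutahi, Kananian and Jacobsen [6] have analysed gradients and the effect of postselection for a single LCU. Senge [7] has reported a path-sampling algorithm that estimates $m$ classically to additive error. We know of no improvement to the exponent in Eq. (1), and of no polynomial-cost preparation of the stacked state.

We obtain both. An exact formula first shows that Eq. (1) is tight for $m$ when $nk^l\ll2^n$, so a better exponent requires a different readout of the state. We then find the variance of the normalised loss at every depth, replacing $k^{-3l}$ by $k^{-l}$. Finally, we realise this larger variance in a unitary circuit of polynomial size.

The circuit encodes a sequence of operators as a linear system, an idea from Refs. [8, 9]. Our contribution is to show that the system arising from a random S-LCU has very little spectral weight near zero. We do so by comparing its moments with those in a free group, where an inequality of Kemp and Speicher applies [10]. Our rank bound uses the Majorana matrix of Wei *et al.* [11]. That work and Ref. [12] prove exponential Gaussian rank for tensor products of non-Gaussian states.

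Section II describes the model and the circuit. Section III computes moments for a general compact group. Section IV specialises to fermionic Gaussian unitaries, states the main theorem, and compares classical and quantum costs. Section V discusses other initialisations and the limits of the results.

## II. S-LCU Description

Let $\mathcal G$ be a compact group of unitaries that contains every global phase and acts irreducibly on a space of dimension $D$. For $k\ge2$, the S-LCU applies

$$A=L_l\cdots L_1,\qquad L_j=\sum_{i=1}^k a_i^jU_i^j,\qquad a_i^j\ge0,\quad\sum_i a_i^j=1,\quad U_i^j\in\mathcal G,$$

to a unit vector $\psi_0$. For a traceless Hermitian observable $O$, the unnormalised loss, success probability and normalised loss are

$$m=\langle A\psi_0|O|A\psi_0\rangle,\qquad p_{\rm s}=\|A\psi_0\|^2,\qquad \hat m=m/p_{\rm s}.$$

We rescale each layer by the Euclidean norm of its coefficients:

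$$w_i^j:=\frac{(a_i^j)^2}{\|\mathbf a^j\|_2^2},\qquad G_j:=\sum_i\sqrt{w_i^j}\,U_i^j,\qquad \psi_j:=G_j\cdots G_1\psi_0,\qquad\hat\psi_j:=\frac{\psi_j}{\|\psi_j\|}.$$

The postselected state is $\hat\psi_l$. For a path $x\in[k]^l$, put $w_x=\prod_jw^j_{x_j}$ and $U_x=U^l_{x_l}\cdots U^1_{x_1}$. Then $\psi_l=\sum_x\sqrt{w_x}\,U_x\psi_0$ and $\sum_xw_x=1$.

To prepare this state, adjoin a clock with values $0,\dots,l$ and define

$$S:=\sum_{j=1}^l|j\rangle\langle j-1|\otimes G_j,\qquad M:=I-S.$$

Since $S^{l+1}=0$,

$$M^{-1}=\sum_{r=0}^lS^r,\qquad M^{-1}|0\rangle|\psi_0\rangle=\sum_{j=0}^l|j\rangle|\psi_j\rangle.\tag{2}$$

Our circuit $\mathcal C$ applies a polynomial approximation to $M^{-1}$ and amplifies the clock value $l$ (Appendix A). The clock and ancillas are then ignored, so every run is kept. We write $\rho_{\mathcal C}$ for the state of the system register, $m_{\mathcal C}:=\operatorname{tr}(\rho_{\mathcal C}O)$ for its loss, and $\Delta$ for its trace distance from $\hat\psi_l$.

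The layout of $\mathcal C$ does not depend on the parameter values. It is therefore a variational ansatz with the same parameters as the S-LCU. We count its cost in *passes*, each consisting of one controlled use of every layer's LCU circuit or its inverse.

## III. The S-LCU Loss Landscape

As in Ref. [5], the unitaries are independent and Haar distributed. The vectors $\mathbf a^j$ are independent of the unitaries and of each other, and share a common law. The quantity that controls the normalised loss is

$$\beta:=E\Big[\sum_i(w_i^j)^2\Big]\ \ge\ \frac1k.$$

We allow any law with $\beta\le0.85$. This includes the uniform Dirichlet law of Ref. [5] for every $k\ge2$. For that law, also $\beta\le24/k$ and $k\beta\to6$ as $k\to\infty$ (Appendix D).

The normalised states exist almost surely. Indeed, with everything else fixed, a layer annihilates a nonzero vector for at most one phase of any given nonzero term.

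### A. First Moment

Schur's lemma gives $E[UXU^\dagger]=\operatorname{tr}(X)I/D$. Multiplying every unitary in the last layer by the same $g\in\mathcal G$ preserves the distribution. Averaging over $g$ yields

$$E[m]=E[\hat m]=0.$$

The random phases remove all cross terms from the mean squared norm. Hence $E\|\psi_l\|^2=1$, whereas $E[p_{\rm s}]=(2/(k+1))^l$ for Dirichlet coefficients.

### B. Second Moment

To each vector $\phi$, associate the function

$$f_\phi(g):=\langle g\phi|O|g\phi\rangle.$$

It is a mean-zero element of $L^2(\mathcal G)$, and $\|f_\phi\|^2$ is the loss variance for a single Haar unitary acting on $\phi$. Set

$$v_0:=\|f_{\psi_0}\|^2,\qquad v_{\max}:=\max_{\|\phi\|=1}\|f_\phi\|^2,\qquad u:=\operatorname{tr}(O^2)/D^2.$$

The following lemma recasts the pairing calculation of Refs. [4, 5] in a form that can be iterated on normalised states.

**Lemma 1.** *Fix $\phi$, a vector $b\in\mathbb R^k$ and a real mean-zero $h\in L^2(\mathcal G)$. For independent Haar unitaries $U_i$, let*

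$$B=\sum_ib_iU_i,\qquad (Th)(g)=\sum_ib_i^2h(gU_i),\qquad\alpha_b=\sum_ib_i^4,\qquad\gamma_b=\sum_{i\ne i'}b_i^2b_{i'}^2.$$

*Then*

$$E\|f_{B\phi}-Th\|^2=\alpha_b\|f_\phi-h\|^2+\gamma_b\,u\,\|\phi\|^4,\tag{3}$$

$$E\|B\phi\|^2=\|b\|_2^2\|\phi\|^2,\qquad\operatorname{Var}\big[\|B\phi\|^2\big]=\gamma_b\|\phi\|^4/D.\tag{4}$$

*Proof.* For Hermitian $X$, put $\xi_X=\sum_{i\ne i'}b_ib_{i'}\langle U_i\phi|X|U_{i'}\phi\rangle$. Under $U_i\mapsto e^{\mathrm i\theta_i}U_i$, its terms transform by distinct nontrivial characters of the phases. They are therefore orthogonal to each other and to every phase-invariant random variable. Schur's lemma gives

$$E[\xi_X^2]=\gamma_b\|\phi\|^4\operatorname{tr}(X^2)/D^2.$$

Taking $X=I$ proves Eq. (4). For Eq. (3), write

$$(f_{B\phi}-Th)(g)=\sum_ib_i^2\,(f_\phi-h)(gU_i)+\xi_{g^\dagger Og}.$$

The terms in the sum are independent, centred and phase invariant. Squaring, averaging and integrating over $g$ gives the claim. ∎

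First take $b=\mathbf a^j$ and $h=0$. Write $\alpha=E[\alpha_b]$, $\gamma=E[\gamma_b]$ and $\lambda=\alpha+\gamma(1+1/D)$. Equation (4) gives $E\|L_j\cdots L_1\psi_0\|^4=\lambda^j$. By Eq. (3) and invariance of the last layer, the variance $y_j$ at depth $j$ satisfies $y_j=\alpha y_{j-1}+\gamma u\lambda^{j-1}$, with $y_0=v_0$.

> **Result 1: The unnormalised variance**
>
> $$\operatorname{Var}[m]=\alpha^lv_0+\frac{\operatorname{tr}(O^2)}{D(D+1)}\big(\lambda^l-\alpha^l\big).$$

Next take $b_i=\sqrt{w_i^j}$, and call the corresponding averaging operator $T_j$. Equation (4) gives

$$E\|\psi_l\|^4=\Big(1+\frac{1-\beta}D\Big)^l\le1+\frac{2l}D\qquad(l\le D).\tag{5}$$

To cover all depths, we normalise after each layer. The identity

$$f_{\hat\psi_j}-f_{G_j\hat\psi_{j-1}}=\big(1-\|G_j\hat\psi_{j-1}\|^2\big)f_{\hat\psi_j}$$

and Eq. (4) show that this changes $f$ by at most $\sqrt{(1-\beta)v_{\max}/D}$ in root mean square.

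Fix a mean-zero $h_0$, and set $h_j=T_jh_{j-1}$ and $x_j=(E\|f_{\hat\psi_j}-h_j\|^2)^{1/2}$. By Eq. (3) and the triangle inequality,

$$|x_j-\Phi(x_{j-1})|\le\sqrt{(1-\beta)v_{\max}/D},\qquad\Phi(x):=\sqrt{\beta x^2+(1-\beta)u}.$$

The map $\Phi$ is $\sqrt\beta$-Lipschitz, so the errors sum geometrically. Since $\sqrt{1-\beta}/(1-\sqrt\beta)<5$ for $\beta\le0.85$,

$$\Big|x_l-\sqrt{\beta^lx_0^2+(1-\beta^l)u}\Big|\le5\sqrt{v_{\max}/D}.$$

Invariance of the last layer gives $x_l^2=E[(\hat m-h_l(I))^2]$. The choice $h_0=0$ yields the variance. The choice $h_0=f_{\psi_0}$ has $x_0=0$, and compares $\hat m$ with the loss of the incoherent mixture of paths,

$$\tilde m:=\sum_xw_x\langle U_x\psi_0|O|U_x\psi_0\rangle.$$

> **Result 2: The normalised variance**
>
> At every depth,
>
> $$\Big|\sqrt{\operatorname{Var}[\hat m]}-\sqrt{\beta^lv_0+(1-\beta^l)u}\Big|\le5\sqrt{v_{\max}/D},$$
>
> $$\big(E[(\hat m-\tilde m)^2]\big)^{1/2}\le\sqrt u+5\sqrt{v_{\max}/D}.$$

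Second moments also suffice to remove postselection at inverse-polynomial accuracy. Appendix A proves the following for every group of the type in Section II.

> **Result 3: Preparation without postselection**
>
> For $l\le D$ and $0<\varepsilon\le1/2$, a circuit $\mathcal C$ with $O(\sqrt k\,l^6\varepsilon^{-2}\log^2(kl/\varepsilon))$ passes achieves
>
> $$(E[\Delta^2])^{1/2}\le2\varepsilon+2\sqrt{l/D}.$$

This is not yet enough to transfer the variance to $m_{\mathcal C}$ at polynomial cost, because the signal is exponentially small in $l$. For that we need a cost polylogarithmic in $1/\varepsilon$, which we now obtain for free fermions.

## IV. Fermionic Gaussian Unitaries

Let $c_1,\dots,c_{2n}$ be Majorana operators on $n\ge3$ qubits, and let $P=Z^{\otimes n}$ be the parity. Each unitary representing an element of $\mathcal G_{\rm FF}=U(1)\times\operatorname{Spin}(2n)$ determines a rotation $R\in SO(2n)$ by

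$$U^\dagger c_\mu U=\sum_\nu R_{\mu\nu}c_\nu.$$

This map is a homomorphism and carries Haar measure to Haar measure. Each parity sector is irreducible, of dimension $D=2^{n-1}$. We apply Section III to the even sector, with $\psi_0=|0\rangle^{\otimes n}$.

A traceless quadratic observable with $\operatorname{tr}(O^2)=2^n$ has the form $O=\sum_{\mu<\nu}o_{\mu\nu}\,\mathrm ic_\mu c_\nu$, where $\sum o_{\mu\nu}^2=1$. It is conjugate to $\sum_jt_jZ_j$ with $\sum t_j^2=1$, so $\|O\|\le\sqrt n$. Both $O$ and $O^2$ have Majorana degree below $2n$, so $\operatorname{tr}(PO)=\operatorname{tr}(PO^2)=0$. On the even sector, $O$ is thus traceless and $u=1/D$.

For a unit vector $\phi$, let $\Gamma$ be the antisymmetric covariance matrix with $\Gamma_{\mu\nu}=\langle\phi|\mathrm ic_\mu c_\nu|\phi\rangle$ for $\mu\neq\nu$. Schur orthogonality in the adjoint representation gives the known formula [13]

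$$\|f_\phi\|^2=\frac{\sum_{\mu<\nu}\Gamma_{\mu\nu}^2}{n(2n-1)}.$$

The numerator is at most $n$, because $\|O\|\le\sqrt n$ for every unit vector $o$. The vacuum attains this value. Hence $v_0=v_{\max}=1/(2n-1)$.

### A. FF-S-LCU Loss Landscape

For Dirichlet coefficients, $\alpha=24/((k+1)(k+2)(k+3))$ and $\lambda\le k\alpha$. Result 1 then gives

$$\frac{\alpha^l}{2n-1}\le\operatorname{Var}[m]\le\alpha^l\Big(\frac1{2n-1}+\frac{k^l}{2^{n-1}}\Big).$$

Equation (1) is therefore tight when $nk^l\ll2^n$. Our main theorem shows how much is gained by removing the subnormalisation.

**Theorem 1.** *Let $O$ be a traceless quadratic observable with $\operatorname{tr}(O^2)=2^n$, let $\psi_0=|0\rangle^{\otimes n}$, and let $n\ge14$. Draw the unitaries from $\mathrm{Haar}(\mathcal G_{\rm FF})$, and the coefficients from $\mathrm{Dir}(1,\dots,1)$ or any other law with $\beta\le0.85$.*

*(a) For all $k\ge2$ and $l\ge1$,*

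$$\Big(1-\tfrac5{\sqrt{2n-1}}\Big)^2V_l\le\operatorname{Var}[\hat m]\le\Big(1+\tfrac5{\sqrt{2n-1}}\Big)^2V_l,\qquad V_l:=\frac{\beta^l}{2n-1}+\frac{1-\beta^l}{2^{n-1}}.$$

*(b) Suppose that $n$ exceeds an absolute constant and $k^l\le2^{n^{1/3}/2}$. There is a circuit $\mathcal C$, with $O(k^{3/2}l^4n^2\log^2(nk^l))$ one- and two-qubit gates and no postselection, for which*

$$\operatorname{Var}[m_{\mathcal C}]=\big(1+O(1/n)\big)\frac{\beta^l}{2n-1}.$$

*In particular, both variances are $\Omega(1/(nk^l))$. All implied constants are absolute.*

The proof is in Appendix B, by way of Theorem 2 below.

For Dirichlet coefficients, the decay factor per layer rises from $\alpha\sim24/k^3$ to $\beta\sim6/k$. At $k=2$ it rises from $2/5$ to $\pi/4$. The upper bound in (a) shows that this rate cannot be improved for these states and observables.

The range in (b) contains, for large $n$, every Dirichlet configuration with inverse-polynomial variance. This is because $\beta\le\min(0.85,24/k)\le k^{-1/40}$, so such a variance forces $k^l$ to be polynomial in $n$.

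### B. Time Complexity: Classical and Quantum

One pass costs $O(lkn^2)$ gates [5]. For free fermions, the number of passes depends only polylogarithmically on the accuracy.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $0<\varepsilon\le1/2$ and $16\,l\,\lceil\log_2(Cl^2/\varepsilon)\rceil^2\le n$, then a circuit $\mathcal C$ with $O(\sqrt k\,l^3\log^2(kl/\varepsilon))$ passes prepares the FF-S-LCU state with $(E[\Delta^2])^{1/2}\le3\varepsilon$.*

On the classical side, simulation by Gaussian decomposition [14] has a cost governed by the *Gaussian rank*: the least number of Gaussian states whose span contains the target. Reference [5] uses the upper bound $k^l$. Appendix C proves a matching lower bound that also tolerates approximation.

**Theorem 3.** *Let $n\ge17$, let $1\le p\le n/5$ be an integer, and fix the coefficients. Let $W_r$ be the sum of the $r$ largest path weights $w_x$. With probability at least $1-2^{1-p}n^3k^{2l}$, for every $r$ and every vector $\phi$ of Gaussian rank at most $r$,*

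$$\|\psi_l-\phi\|^2\ge(1-1/n)^3\,e^{-p^2/(2n)}\,(1-W_r).$$

Take $p=\lfloor n/5\rfloor$. If all coefficients are positive and $k^l\le2^{n/11}$, the rank equals $k^l$ with probability $1-2^{-\Omega(n)}$.

If $l\log k=o(\sqrt n)$, take instead $p=\lceil\log_2(n^4k^{2l})\rceil$ and use Eq. (5). With probability $1-O(1/n)$, every unit vector $\phi$ of rank at most $r$ then satisfies

$$|\langle\phi|\hat\psi_l\rangle|^2\le W_r+o(1).\tag{6}$$

Cauchy–Schwarz gives $E[W_r]\le\sqrt{r\beta^l}$. Thus $o(\beta^{-l})$ Gaussian terms achieve only vanishing fidelity, with probability tending to one.

Large rank does not make the quadratic loss hard to estimate at initialisation. The mixture $\tilde m$ is computed by updating the covariance matrix once per layer,

$$\Gamma\mapsto\sum_iw_i^j\,R_i^j\,\Gamma\,(R_i^j)^T,$$

which takes $O(lkn^3)$ arithmetic operations in total. By Result 2, $E[(\hat m-\tilde m)^2]\le2^{3-n}$ for $n\ge14$, at every depth. For random parameters and up to this error, the update replaces the $O(k^{2l}n^3)$ expansion of Ref. [5].

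> **Result 4: The FF-S-LCU trade-off without postselection**
>
> For Dirichlet coefficients in the range of Theorem 1(b),
>
> $$\operatorname{Var}[m_{\mathcal C}]\in\Omega\!\Big(\frac1{nk^l}\Big),\qquad N_{\rm gates}\in O\big(k^{3/2}l^6n^2\log^2(nk)\big).$$
>
> The target state has Gaussian rank $k^l$ with high probability. Its quadratic loss can be approximated classically in $O(lkn^3)$ operations, with mean squared error $O(2^{-n})$.

## V. Discussion: Initialisation and Limitations

Postselection ties the unnormalised loss to the Gaussian rank at every parameter value. This follows from the sparsification argument of Ref. [15]. Sample $r$ paths with probabilities $\prod_ja^j_{x_j}$, average their states, and divide by $\sqrt{p_{\rm s}}$. The result has mean squared distance at most $1/(rp_{\rm s})$ from $\hat\psi_l$. If no state of rank at most $r$ has fidelity $1/2$ or more with $\hat\psi_l$, it follows that

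$$|m|\le\sqrt n\,p_{\rm s}\le2\sqrt n/r.$$

Superpolynomial approximate rank therefore forces a superpolynomially small $m$.

The circuit $\mathcal C$ escapes this restriction. In the spirit of LCU residual connections [16], give one term in each layer a large weight:

$$k=n+1,\qquad l=\lceil\log_2n\rceil,\qquad\mathbf w^j=\Big(\frac12,\frac1{2n},\dots,\frac1{2n}\Big).$$

Here $1/4\le\beta\le1/2$, so Theorem 1(b) gives variance $\Omega(n^{-3})$ with $\widetilde O(n^{7/2})$ gates.

By Hoeffding's inequality, paths with fewer than $l/4$ small-weight choices have total weight at most $e^{-l/8}$. Every other path has weight at most $n^{-l/4}$. Hence $W_r=o(1)$ for $r\le n^{l/5}$, and by Eq. (6) constant fidelity requires $n^{\Omega(\log n)}$ Gaussian terms. Trainable circuits with many non-Gaussian resources are also known from magic-state inputs [17]. This example obtains them within the S-LCU.

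The results have three limitations. They concern random initialisation, and do not guarantee that $\mathcal C$ continues to track $\hat\psi_l$ during optimisation. The constants in Theorem 2 are large, so it is an asymptotic statement. Finally, the rank bounds constrain only methods based on Gaussian decompositions, and do not establish a quantum advantage.

## VI. Conclusion

The variance $k^{-3l}/n$ of the FF-S-LCU combines two effects. Failed postselection accounts for a factor of order $k^{-2}$ per layer, and spreading the state over many paths accounts for a factor of order $k^{-1}$. We have determined the second effect at every depth and shown how to remove the first with polynomially many gates. The resulting bound $\Omega(1/(nk^l))$ has the optimal exponent for uniform initialisation.

It remains open whether Theorem 1(b) extends to all depths, and whether training can reach parameters at which $\mathcal C$ stays accurate while the classical approximation $\tilde m$ fails.

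## Appendix A: Construction of the Circuit

We use two standard procedures. In both, the added gates depend only on the stated accuracy parameters.

**Singular value transformation [18].** Suppose a circuit has the block $\sum_t\sigma_t|u_t\rangle\langle v_t|$, written in its singular value decomposition. For $\delta,\eta\in(0,1/2]$, one can implement the block $\sum_tQ(\sigma_t)|v_t\rangle\langle u_t|$ with $O(\delta^{-1}\log(1/(\delta\eta)))$ uses of the circuit and its inverse. Here $Q$ is an odd polynomial with $|Q|\le1$ on $[-1,1]$ and $|Q(x)-\delta/(2x)|\le\eta$ on $[\delta,1]$.

**Fixed-point amplification [19].** Suppose a circuit prepares a state whose marked component has norm at least $a$. With $O(a^{-1}\log(1/\varepsilon))$ uses of the circuit and its inverse, one obtains a state within trace distance $\varepsilon$ of the normalised marked component.

**Lemma 2.** *Let $l\le D$ and let $q\ge1$ be an integer. Suppose that every product $B=G_j\cdots G_{i+1}$, with $0\le i\le j\le l$, satisfies $E\operatorname{tr}[(B^\dagger B)^q]\le DK^{2q}$. For any $\kappa\ge1$ and $0<\varepsilon\le1/2$, there is a circuit with $O(\sqrt k\,\kappa^2\log^2(k\kappa/\varepsilon))$ passes such that*

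$$(E[\Delta^2])^{1/2}\le\varepsilon+12\kappa\sqrt{l+1}\left(\frac{(l+1)K}\kappa\right)^q+2\sqrt{l/D}.\tag{7}$$

*Proof.* **Encoding $M$.** On clock value $j-1$, run the LCU circuit for $L_j$. Also rotate an extra ancilla so that it retains amplitude $1/(\sqrt k\|\mathbf a^j\|_2)\le1$ on $|0\rangle$. On clock value $l$, flip that ancilla. Then increment the clock modulo $l+1$.

This uses one pass and has the block $S/\sqrt k$. A two-term LCU with the identity gives the block $M/s$, where $s=1+\sqrt k$.

**Inverting $M$.** Apply singular value transformation with $\delta=1/(s\kappa)$ and $\eta=\varepsilon/(16\kappa)$, and call the resulting block $X$. For a singular value $\sigma$ of $M$,

$$\big|2\kappa Q(\sigma/s)-\sigma^{-1}\big|\le\begin{cases}2\kappa\eta,&\sigma\ge1/\kappa,\\ 3/\sigma\le3\kappa(\kappa\sigma)^{-q},&\sigma<1/\kappa.\end{cases}$$

With $z=|0\rangle|\psi_0\rangle$, it follows that

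$$\|(2\kappa X-M^{-1})z\|^2\le4\kappa^2\eta^2+9\kappa^{2-2q}\langle z|(MM^\dagger)^{-q}|z\rangle.\tag{8}$$

Define the norm $\|Y\|_*:=(D^{-1}E\operatorname{tr}[(Y^\dagger Y)^q])^{1/(2q)}$ on random matrices. The law of $M$ is invariant under conjugation by $I\otimes g$. By Schur's lemma, the $(0,0)$ clock block of $E[(MM^\dagger)^{-q}]$ is scalar. Positivity then gives

$$E\langle z|(MM^\dagger)^{-q}|z\rangle\le\|M^{-1}\|_*^{2q}.$$

The matrix $(S^r)^\dagger S^r$ is block diagonal, with at most $l+1$ nonzero blocks, each of the form $B^\dagger B$. Hence $\|S^r\|_*^{2q}\le(l+1)K^{2q}$. Equation (2) and the triangle inequality give

$$\|M^{-1}\|_*^{2q}\le(l+1)\big((l+1)K\big)^{2q}.$$

Set $\psi'=2\kappa(\langle l|\otimes I)Xz$ and $\zeta=\|\psi'-\psi_l\|$. By Eq. (8),

$$(E[\zeta^2])^{1/2}\le\frac\varepsilon8+3\kappa\sqrt{l+1}\left(\frac{(l+1)K}\kappa\right)^q.\tag{9}$$

**Amplifying.** Mark the subspace with clock value $l$ and all block-encoding ancillas zero. The marked component is $\psi'/(2\kappa)$. Apply fixed-point amplification with $a=1/(8\kappa)$ and error $\varepsilon/2$. This defines $\mathcal C$ and gives the stated number of passes.

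If $\|\psi_l\|\ge1/2$ and $\zeta\le1/4$, the marked component has norm at least $a$. The sine of the angle between $\psi'$ and $\psi_l$ is at most $\zeta/\|\psi_l\|$, so $\Delta\le\varepsilon/2+2\zeta$. Since $\Delta\le1$, in all cases

$$\Delta\le\varepsilon/2+4\zeta+\mathbf 1\{\|\psi_l\|<1/2\}.$$

By Eq. (5) and Chebyshev's inequality, the last event has probability at most $4l/D$. Combining this with Eq. (9) proves Eq. (7). ∎

*Proof of Result 3.* Write $B_j=G_j\cdots G_1$, $H_j=B_jB_j^\dagger$ and $\tau_D=\operatorname{tr}/D$. Expand $\tau_D(H_j^2)$ into terms

$$\tau_D\big(U_{i_1}H_{j-1}U_{i_2}^\dagger U_{i_3}H_{j-1}U_{i_4}^\dagger\big).$$

The phase average retains the terms with $i_1=i_4$ and $i_2=i_3$, and those with $i_1=i_2\ne i_3=i_4$. Therefore

$$E\,\tau_D(H_j^2)=E\,\tau_D(H_{j-1}^2)+(1-\beta)\,E[\tau_D(H_{j-1})^2].$$

Now $\tau_D(H_j)=E_g\|B_jg\psi_0\|^2$, and $B_jg$ has the law of $B_j$ for $j\ge1$. Jensen's inequality and Eq. (5) give $E[\tau_D(H_j)^2]\le3$.

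Products of equally many consecutive layers have the same law, so Lemma 2 applies with $q=2$ and $K^4=3(l+1)$. Take $\kappa=21(l+1)^3/\varepsilon$. ∎

## Appendix B: Higher Moments of the FF-S-LCU

We use two published inequalities.

**Strong Haagerup inequality [10].** Let $f$ be a function on a finitely generated free group, supported on words of length $r\ge1$ that contain no inverse generators. Convolution by $f$ on $\ell^2$ has norm at most $C_H\sqrt r\,\|f\|_2$, where $C_H=2^{10}\sqrt e$.

**Concentration [20].** Let $F$ be a real function of independent Haar matrices in $SO(N)$. Suppose it is $L$-Lipschitz for the metric $(\sum_i\|R_i-R_i'\|_{\rm HS}^2)^{1/2}$. Then

$$\Pr[F\ge EF+t]\le e^{-(N-2)t^2/(24L^2)}.$$

Write $\tau=2^{-n}\operatorname{tr}$ for the normalised trace on the whole Fock space. The next lemma adapts the trajectory argument of Broder and Shamir [21]. Related character bounds for fixed words in unitary groups appear in Ref. [22].

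**Lemma 3.** *Let $\omega$ be a nontrivial reduced word of length $T$, in which each generator occurs at most $s$ times, counting inverses. If $sT\le n/4$, then independent Haar elements of $\mathcal G_{\rm FF}$ satisfy*

$$E|\tau(\omega(U))|\le3e^{-n/24}.$$

*Proof.* We first show that $E\operatorname{tr}\omega(R)\le n$. Write $\omega=g_T\cdots g_1$ in letters, and let $g_t$ also denote the corresponding rotation. Fix a unit vector $v_0\in\mathbb R^{2n}$, and reveal $v_t=g_tv_{t-1}$ one step at a time. Conditional on the revealed vectors, the generators remain independent, each uniform among the rotations consistent with the steps taken.

Before step $t$, the action of $g_t$ is known on

$$\mathcal E_t=\operatorname{span}\big(\{v_{j-1}:j<t,\ g_j=g_t\}\cup\{v_j:j<t,\ g_j=g_t^{-1}\}\big),$$

where the equalities are between letters. This space has dimension below $s$. Because $\omega$ is reduced, $\mathcal E_{t+1}$ is determined by $v_0,\dots,v_{t-1}$.

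Let $y_t$ be the projection of $v_{t-1}$ onto $\mathcal E_t$, and write $v_t=g_ty_t+z_t$. Given $v_0,\dots,v_{t-1}$, the first term is fixed. The second is uniform on a sphere of radius at most one in $(g_t\mathcal E_t)^\perp$, a space of dimension at least $n$. Projecting onto $\mathcal E_{t+1}$ gives

$$E\|y_{t+1}\|^2\le E\|y_t\|^2+s/n.$$

As $y_1=0$, we have $E\|y_T\|^2\le1/4$. Since $z_T$ is conditionally centred, $E\langle v_0,v_T\rangle\le E\|y_T\|\le1/2$. Summing over an orthonormal basis proves $E\operatorname{tr}\omega(R)\le n$.

Suppose generator $i$ occurs $s_i$ times. Changing one letter at a time shows that $\operatorname{tr}\omega(R)$ has squared Lipschitz constant at most $2n\sum_is_i^2\le2nsT\le n^2/2$. Concentration gives

$$\Pr[\operatorname{tr}\omega(R)\ge3n/2]\le e^{-(n-1)/24}.$$

Finally, let the rotation $R$ of a Gaussian unitary $U$ have eigenvalues $e^{\pm\mathrm i\theta_j}$. Then $U$ is conjugate, up to a phase, to $\prod_je^{-\mathrm i\theta_jZ_j/2}$. By the arithmetic–geometric mean inequality,

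$$|\tau(U)|^2=\prod_{j=1}^n\frac{1+\cos\theta_j}2\le\Big(\frac12+\frac{\operatorname{tr}R}{4n}\Big)^n.$$

Thus $E|\tau(\omega(U))|\le(7/8)^{n/2}+e^{-(n-1)/24}\le3e^{-n/24}$. ∎

**Lemma 4.** *If $16lq^2\le n$, the FF-S-LCU satisfies the moment hypothesis of Lemma 2 with $K=3C_H\sqrt l$, for every $k$.*

*Proof.* The empty product is immediate. Otherwise, fix the coefficients and expand a product $B$ of at most $l$ consecutive layers over its paths:

$$\tau[(B^\dagger B)^q]=\sum_{x_1,\dots,x_{2q}}\sqrt{w_{x_1}\cdots w_{x_{2q}}}\ \tau\big(U_{x_1}^\dagger U_{x_2}\cdots U_{x_{2q-1}}^\dagger U_{x_{2q}}\big).$$

Regard the $U_i^j$ as free generators. The words that reduce to the identity contribute exactly the corresponding moment in the regular representation of the free group. Since $\sum_xw_x=1$, the strong Haagerup inequality bounds their total by $(C_H^2l)^q$.

Any other word has zero expectation unless it survives the phase average. This requires that, in each layer, the $q$ labels on adjoint factors be a permutation of the other $q$ labels. The total coefficient of such words is at most

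$$(q!)^l\le e^{lq^2/2}\le e^{n/32}.$$

After reduction, each has length at most $2ql$ and uses each generator at most $2q$ times. As $4lq^2\le n/4$, Lemma 3 applies. These words therefore contribute at most $3e^{n/32-n/24}\le3$ in expectation.

The normalised trace of a positive operator on the even sector is at most twice its value under $\tau$. The required moment is thus at most $2((C_H^2l)^q+3)\le(9C_H^2l)^q$. ∎

*Proof of Theorem 2.* Put $K=3C_H\sqrt l$, $\kappa=2(l+1)K$ and $q=\lceil\log_2(Cl^2/\varepsilon)\rceil$. The hypothesis allows us to apply Lemmas 2 and 4.

The middle term in Eq. (7) is $O(l^22^{-q})$, which is at most $\varepsilon$ for a large enough absolute constant $C\ge2$. Also $q\le\sqrt n/4\le(n-1)/2$, so

$$2\sqrt{l/D}\le Cl^22^{-q}\le\varepsilon.$$

The number of passes follows from $\kappa^2=O(l^3)$. ∎

*Proof of Theorem 1.* Result 2, with $v_0=v_{\max}=1/(2n-1)$ and $u=1/D$, gives

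$$\big|\sqrt{\operatorname{Var}[\hat m]}-\sqrt{V_l}\big|\le\frac5{\sqrt{(2n-1)D}}.\tag{10}$$

Since $V_l\ge1/D$, this proves (a).

For (b), take $\varepsilon=k^{-l/2}n^{-2}$. The hypothesis gives $l\le n^{1/3}/2$ and

$$q=\lceil\log_2(Cl^2/\varepsilon)\rceil\le n^{1/3}/4+O(\log n).$$

Hence $16lq^2\le n/2+o(n)$, and Theorem 2 applies for large $n$. A pass and its accompanying reflections cost $O(lkn^2)$ gates, which gives the stated size.

Finally, $|m_{\mathcal C}-\hat m|\le2\|O\|\Delta\le2\sqrt n\,\Delta$. The two standard deviations therefore differ by at most $6k^{-l/2}n^{-3/2}$. Together with Eq. (10), this yields

$$\sqrt{\operatorname{Var}[m_{\mathcal C}]}=\sqrt{\frac{\beta^l}{2n-1}}+O\big(k^{-l/2}n^{-3/2}+2^{-n/2}\big).$$

Since $\beta^l\ge k^{-l}\ge2^{-n^{1/3}/2}$, the relative error is $O(1/n)$. ∎

## Appendix C: Gaussian Rank of the FF-S-LCU

*Proof of Theorem 3.* Put $J=\binom{2n}p$. The entropy bound on binomial coefficients gives $J\le2^{0.938n}\le D$.

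Following Ref. [11], let $F(\phi)$ be the matrix with columns $c_{\mu_1}\cdots c_{\mu_p}\phi/\sqrt J$, for $\mu_1<\dots<\mu_p$. The map $F$ is linear and satisfies

$$\|F(\phi)\|_{\rm HS}=\|\phi\|,\qquad F(U\phi)=U\,F(\phi)\,(\Lambda^pR)^T,\tag{11}$$

where $\Lambda^pR$ is the $p$-th exterior power of the rotation of $U$.

**One Gaussian state.** The matrix $F(\psi_0)F(\psi_0)^\dagger$ is diagonal in the computational basis. Its nonzero entries occur at strings of Hamming weight $p-2j$. Such a string arises by choosing one Majorana on each occupied mode and both Majoranas on $j$ other modes. Its entry is therefore

$$\frac{2^{p-2j}}J\binom{n-p+2j}j\ge\frac{2^p}J,$$

where we used $n-p+2j\ge4j$. The entries sum to one, so the rank $r_0$ of $F(\psi_0)$ satisfies $\binom np\le r_0\le2^{-p}J$. In particular,

$$\frac{2^pr_0}J\ge\prod_{i=0}^{p-1}\frac{2n-2i}{2n-i}\ge e^{-p^2/(2n)}.\tag{12}$$

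Odd-parity terms may be dropped from an approximant $\phi$ without increasing its distance from $\psi_l$. By Eq. (11), a vector of Gaussian rank at most $r$ then has $\operatorname{rank}F(\phi)\le rr_0$.

**All paths together.** Take a singular value decomposition $F(\psi_0)=X_0\Sigma_0Y_0^\dagger$, with $\Sigma_0$ of size $r_0$. Then

$$F(\psi_l)=X\Sigma Y^\dagger,\qquad X=[\,U_xX_0\,]_x,\quad Y=[\,(\Lambda^pR_x)Y_0\,]_x,\quad\Sigma=\bigoplus_x\sqrt{w_x}\,\Sigma_0.$$

For $x\ne y$, the product $U_x^\dagger U_y$ contains some generator exactly once, and so is Haar distributed. The range of $X_0$ lies in one parity sector, and $\Lambda^p\mathbb C^{2n}$ is irreducible because $p<n$. Schur's lemma gives

$$E\big[\|X^\dagger X-I\|_{\rm HS}^2+\|Y^\dagger Y-I\|_{\rm HS}^2\big]\le k^{2l}r_0^2\Big(\frac1D+\frac1J\Big)\le2^{1-p}k^{2l}r_0.$$

By Markov's inequality, the bracket is at most $r_0/n^3$ with the probability stated in the theorem. On this event, $X^\dagger X$ and $Y^\dagger Y$ together have at most $r_0/n$ eigenvalues below $1-1/n$.

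Let $\Pi_X$ and $\Pi_Y$ project onto their remaining eigenspaces. There are matrices $X'$ and $Y'$, of norm at most $(1-1/n)^{-1/2}$, with $X'X=\Pi_X$ and $Y'Y=\Pi_Y$. Since $\Sigma-\Pi_X\Sigma\Pi_Y$ has rank at most $r_0/n$,

$$X'F(\psi_l-\phi)Y'^\dagger=\Sigma-N,\qquad\operatorname{rank}N\le(r+1/n)\,r_0.$$

For each $x$, the matrix $\Sigma$ has $r_0$ squared singular values that are at least $2^pw_x/J$. The Eckart–Young theorem therefore gives

$$(1-1/n)^{-2}\|\psi_l-\phi\|^2\ \ge\ \|\Sigma-N\|_{\rm HS}^2\ \ge\ (1-1/n)\,\frac{2^pr_0}J\,(1-W_r).$$

Equation (12) completes the proof. ∎

## Appendix D: Dirichlet Coefficients

For the uniform Dirichlet law, the standard moment formulas give

$$E\|\mathbf a\|_2^2=\frac2{k+1},\qquad\alpha=\frac{24}{(k+1)(k+2)(k+3)},\qquad\gamma=\frac{k-1}6\,\alpha.$$

Thus $\lambda\le k\alpha$. Since $\|\mathbf a\|_2^2\ge1/k$, we also have $\beta\le k^2\alpha\le24/k$.

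Write $a_i=e_i/\sum_je_j$, with independent standard exponential variables $e_i$. By the law of large numbers, $k\sum_iw_i^2\to24/2^2=6$ almost surely. This quantity is dominated by $k^3\sum_ia_i^4$, which tends to $24$ almost surely and whose mean also tends to $24$. Generalised dominated convergence gives $k\beta\to6$.

For a bound valid at every $k$, let $Y$ be the second largest of the $e_i$. The largest is $Y+e'$, where $e'$ is a standard exponential independent of $Y$. Then

$$\sum_iw_i^2\le\max_iw_i\le\Big[1+\Big(\frac Y{Y+e'}\Big)^2\Big]^{-1}.$$

The variable $Y$ increases stochastically with $k$, so the mean of the right-hand side is largest at $k=2$. There, $t=|a_1-a_2|$ is uniform on $[0,1]$. Hence, for every $k\ge2$,

$$\beta\le\int_0^1\frac{(1+t)^2}{2(1+t^2)}\,dt=\frac{1+\ln2}2<0.85.$$

The same substitution gives the exact value at $k=2$:

$$\beta=\int_0^1\Big(\frac12+\frac{2t^2}{(1+t^2)^2}\Big)dt=\frac\pi4.$$
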